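\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{How often may the leadership of a Cucker-Smale flock change?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the continuous-time Cucker-Smale model with $N$ agents, decay exponent $0<\beta<1/2$ and alternating leaders, and we ask how many changes of the interaction graph are needed to destroy unconditional flocking. Suppose that $O(t^\gamma)$ changes occur up to time $t$, and put $q=1-2\beta$. If every graph is a hierarchy, the critical value of $\gamma$ is $q+q/N+O(N^{-2})$ as $N\to\infty$, in every dimension. Thus dwell times of order $t^{2\beta}$ guarantee flocking for hierarchies of all sizes, and no smaller power does. Under general rooted leadership on the line, and for large $N$, the critical value is $q^N$ up to factors depending only on $\beta$. The upper bound holds in every dimension: for each $\kappa<1$, a large enough flock under rooted leadership can break up although its dwell times grow like $t^\kappa$.
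\end{abstract}

\begin{IEEEkeywords}
Cucker-Smale model, alternating leaders, rooted leadership, dwell time, critical exponent
\end{IEEEkeywords}

\section{Introduction}
This paper concerns the rate at which the leadership of a Cucker-Smale (C-S) flock may change before the flock can be lost. Let $x_i,v_i\in\mathbb R^d$ be the position and velocity of the $i$-th of $N\ge3$ agents. We work with the continuous-time model
\begin{equation}\label{cs}
\dot x_i=v_i,\qquad
\dot v_i=\sum_{j=1}^N\chi_{ij}^{\sigma(t)}\psi(x_j-x_i)(v_j-v_i),\qquad
\psi(z)=\frac1{(1+|z|^2)^{\beta}},
\end{equation}
where $\chi^{\sigma(t)}$ is the adjacency matrix of the digraph in force at time $t$. A solution \emph{flocks} if the mutual distances stay bounded and the velocity differences tend to zero. Flocking is \emph{unconditional} if it occurs for all initial data.

For all-to-all coupling, flocking is unconditional when $\beta\le1/2$ \cite{CS,HL}. The range $\beta<1/2$ persists under a fixed hierarchy \cite{Shen,CD09}. For a fixed rooted digraph, the conditions in \cite{LX,DQ} deteriorate with the depth of the graph, but on the line Ha, Li and Zhang \cite{HLZ} recovered the exponent $1/2$.

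Li and Ha \cite{LH} introduced rooted leadership with alternating leaders, in order to describe birds that take turns at the front and societies that hold elections. They proved unconditional flocking of the discrete model for $\beta<1/(2(N-1)^2)$, and their three-agent simulations flocked for every dwell time that they tried. Cucker and Dong \cite{CD19} raised the bound to $1/(2(N-1))$, in both discrete and continuous time. The results for random and intermittent topologies \cite{DHJK,CCP} also restrict $\beta$ in terms of $N$ or of the depth.

For a given $\beta$ and a large flock, the results on arbitrary switching therefore give no unconditional statement, whereas a hierarchy that never changes always flocks. We locate the transition between these two situations. In the spirit of average dwell time \cite{HM}, we count the number $S(t)$ of switches up to time $t$. Dwell times of order $t^{1-\gamma}$ correspond to $S(t)=O(t^\gamma)$. Throughout the paper,
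\[
0<\beta<\tfrac12,\qquad \alpha=2\beta,\qquad q=1-2\beta .
\]
Let $\gamma_H(N)$ be the supremum of those $\gamma$ for which every sequence of hierarchies with $S(t)=O(t^\gamma)$ gives unconditional flocking. Define $\gamma_R(N)$ in the same way for general rooted leadership on the line. We prove
\begin{equation}\label{main}
q+\frac q{N-2}\le\gamma_H(N)\le q+\frac q{N-12},
\qquad\quad
\frac{q^{N-1}}3\le\gamma_R(N)\le q^{N-10}.
\end{equation}
The lower bounds hold for all $N\ge3$. The first upper bound requires $N>12+1/\alpha$, and the second requires $N\ge12$ and $q^{N-10}<\alpha$. The bounds on $\gamma_H$ and the upper bound on $\gamma_R$ are valid in every dimension. For $d\ge2$ we obtain the lower bound on $\gamma_R$ only for collinear initial velocities.

Hence hierarchies of any size tolerate $t^{1-2\beta}$ changes. Once feedback loops are allowed among the followers, the tolerated exponent decays geometrically in $N$, with ratio exactly $1-2\beta$. In particular, no dwell time $t^\kappa$ with $\kappa<1$ removes the dependence on $N$ from the theorems of \cite{LH,CD19} in continuous time.

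Estimates that use only the smallest weight cannot detect this phenomenon. A group can resist the leader when some of its members are pulled back strongly by close neighbors. However, a short link stretches while it transmits a pull, and it then becomes weak. Switches are needed to rebuild such links. On the line, the first-order reduction of \cite{HKPZ,HLZ} measures the stretching exactly. We use it to bound the displacement between two switches, and we combine this bound with a theorem on nonexpansive maps \cite{BB,CSV}. Our example for rooted leadership nearly attains the same displacement bound, infinitely often.

Section II describes the model and quotes two estimates. Section III proves the lower bounds in \eqref{main}, and Section IV proves the upper bounds. Section V summarizes the results.

{\bf Notation:} We write
\[
D=1+\max_{i,j}|x_i-x_j|,\qquad V=\max_{i,j}|v_i-v_j|,\qquad \Psi(r)=\int_0^r\psi(s)\,ds\quad(r\in\mathbb R).
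\]
The function $\Psi$ is odd and increasing, and $\Psi(r)\sim r^q/q$ as $r\to\infty$. The letters $C$ and $c$ denote positive constants, independent of time, that may change from line to line.

\section{Preliminaries}
\subsection{Flocks with alternating leaders}
We write $j\to i$, and say that $i$ \emph{follows} $j$, when $\chi_{ij}=1$. The switching signal $\sigma$ is piecewise constant, with finitely many switches in each bounded interval.

\begin{definition}
A digraph is a \emph{rooted leadership} if some vertex, the \emph{leader}, has no incoming arc and has a directed path to every other vertex. It is a \emph{hierarchy} if, in addition, it has no directed cycle. System \eqref{cs} is under rooted (respectively, hierarchical) leadership if its graph is of this type at every time.
\end{definition}

The leader, the arcs and the order of the hierarchy may all change at a switch. For any signal, the convex hull of the velocities does not expand. Thus $V$ is nonincreasing and $D(t)\le D(0)+V(0)t$. The weight of every arc lies in $[D^{-\alpha},1]$.

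\subsection{Consensus estimates}
The first estimate is classical.

\begin{proposition}[\cite{Mo}]\label{moreau}
Let $\dot u_i=\sum_j\chi_{ij}a_{ij}(t)(u_j-u_i)$ on a fixed rooted leadership, with continuous weights $a_{ij}(t)\in[\varepsilon,1]$, where $\varepsilon>0$. Then $\max_{i,j}|u_i-u_j|$ decays exponentially.
\end{proposition}

The rate in Proposition \ref{moreau} may be a power of $\varepsilon$ whose exponent grows with $N$. The next result gives a slower decay that is independent of $\varepsilon$.

\begin{proposition}[\cite{BB,CSV}]\label{km}
Let $K$ be a bounded convex subset of a normed space, and let $T:K\to K$ be nonexpansive. If $0<a<1$, $z_0\in K$ and $z_{m+1}=(1-a)z_m+aTz_m$, then
\[
\|z_m-Tz_m\|\le\frac{\operatorname{diam}K}{\sqrt{\pi m\,a(1-a)}},\qquad m\ge1.
\]
\end{proposition}

\section{Flocking analysis}
\subsection{Alternating hierarchies}
We begin with a quantitative form of Shen's induction along a hierarchy \cite{Shen}.

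\begin{proposition}\label{contract}
Suppose that on $[s,s+\ell]$ the graph is a fixed hierarchy, all its weights are at least $\varepsilon$, and $\varepsilon\ell\le1$. Then
\[
V(s+\ell)\le\Big(1-\frac{(\varepsilon\ell)^{N-1}}{e\,(N-1)!}\Big)V(s).
\]
\end{proposition}
\begin{IEEEproof}
Number the agents so that every arc goes from a smaller to a larger index. Then agent $1$ is the leader and $v_1$ is constant. Fix a unit vector $\mathbf e$, and put $u_i(t)=(v_i(s+t)-v_1)\cdot\mathbf e$ and $A=\max_iu_i(0)\ge0$. Define
\[
f_1=0,\qquad f_k(t)=e^{-\varepsilon t}\sum_{j=0}^{k-2}\frac{(\varepsilon t)^j}{j!}\quad(k\ge2).
\]
For $k\ge2$ we have $f_k(0)=1$, $f_{k-1}\le f_k$ and $\dot f_k=\varepsilon(f_{k-1}-f_k)$.

We claim that $u_k\le Af_k$. This is clear for $k=1$. Assume it for all indices below $k$, and let $d_k(t)\ge\varepsilon$ be the total weight of the arcs entering $k$. Then
\[
\dot u_k\le d_k(Af_{k-1}-u_k),\qquad A\dot f_k\ge d_k(Af_{k-1}-Af_k).
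\]
Hence $\frac d{dt}(u_k-Af_k)\le-d_k(u_k-Af_k)$, which proves the claim.

Applying the claim to $\mathbf e$ and to $-\mathbf e$ shows that the width of the set of velocities in each direction is multiplied by at most $f_N(\ell)$. Finally, $1-f_N(\ell)\ge e^{-\varepsilon\ell}(\varepsilon\ell)^{N-1}/(N-1)!$.
\end{IEEEproof}

\begin{theorem}\label{thmH}
Let \eqref{cs} be under hierarchical leadership, in any dimension. If $S(t)=O(t^\gamma)$ with $\gamma<q+q/(N-2)$, then every solution flocks.
\end{theorem}
\begin{IEEEproof}
We may assume $\gamma\ge q$. For $T\ge1$, all weights on $[T,2T]$ are at least $\varepsilon=cT^{-\alpha}$, where $c\le1$. Cut this interval into $M=\lceil CT^\gamma\rceil$ pieces of length $\ell=T/M$, with $C\ge1$ so large that $M\ge2S(2T)$. Then $\varepsilon\ell\le1$, and at least half of the pieces have no switch in their interior. Proposition \ref{contract} gives
\[
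V(2T)\le V(T)\exp\big(-cM(\varepsilon\ell)^{N-1}\big)
\le V(0)\exp\big(-cT^{(N-1)q-(N-2)\gamma}\big).
\]
The exponent of $T$ is positive. So $V$ tends to zero and is integrable, and $D$ is bounded.
\end{IEEEproof}

\subsection{A first-order system and basic estimates}
Assume now that the initial velocities lie on a line. After a Galilean transformation, $v_i=u_i\mathbf e$ and $x_i=\xi_i\mathbf e+x_i^\perp$ for all time. Here $\mathbf e$ is a unit vector, and the vectors $x_i^\perp\perp\mathbf e$ are constant. Put
\[
\Psi_{ij}(r)=\int_0^r\psi(s\mathbf e+x_j^\perp-x_i^\perp)\,ds,
\qquad\text{so that}\qquad 0<\Psi_{ij}'(r)\le\min\{1,|r|^{-\alpha}\}.
\]
As long as the graph is fixed, we can integrate the velocity equation. This gives constants $\nu_i$ such that
\begin{equation}\label{first}
\dot\xi_i=u_i=F_i(\xi):=\nu_i+\sum_j\chi_{ij}\Psi_{ij}(\xi_j-\xi_i).
\end{equation}
We use the norm $\|y\|=\max_iy_i-\min_iy_i$ on $X=\mathbb R^N/\mathbb R\mathbf 1$, and we set $\eta=q^{N-2}$. The constants in the next two propositions depend only on $N$ and $\beta$.

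\begin{proposition}\label{disp}
Suppose that the graph is a fixed rooted leadership on $[s,\infty)$. Let $B\ge D(s)$ satisfy $\zeta:=V(s)/B^q\le1$. Then
\[
\|\xi(t)-\xi(s)\|\le CB\zeta^{\eta}\qquad\text{for all }t\ge s.
\]
\end{proposition}
\begin{IEEEproof}
Put $y=\xi(t)-\xi(s)$, $Y=\|y\|$ and $E=B+Y$. By \eqref{first},
\begin{equation}\label{diff}
u_i(t)-u_i(s)=\sum_j\chi_{ij}\bar\psi_{ij}(y_j-y_i),
\end{equation}
where $\bar\psi_{ij}$ is the mean of $\Psi_{ij}'$ between the values of $\xi_j-\xi_i$ at times $s$ and $t$. The left side has modulus at most $V(s)$. Moreover,
\[
\bar\psi_{ij}\ge E^{-\alpha},\qquad \bar\psi_{ij}|y_j-y_i|\le\frac2q|y_j-y_i|^q .
\]
The second inequality holds because the integral of $|r|^{-\alpha}$ over an interval of length $L$ is at most $2L^q/q$.

Relabel the agents so that $y_1\ge\dots\ge y_N$. Let $r$ be the leader, and put $a_k=y_1-y_k$. If $k<r$, there is an arc $j\to i$ with $i\le k<j$. In equation \eqref{diff} for this $i$, that arc contributes at most $-E^{-\alpha}(a_{k+1}-a_k)$. The positive terms add up to at most $Ca_k^q$. Therefore
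\[
a_{k+1}\le a_k+E^\alpha\big(V(s)+Ca_k^q\big).
\]
With $b_k=a_k/E\le1$ and $z=V(s)/E^q\le1$, this implies $b_{k+1}\le z+Cb_k^q$. Since $b_1=0$, induction gives $b_k\le Cz^{q^{k-2}}$ for $2\le k\le r$. Hence $y_1-y_r\le CEz^\eta$.

The same argument applied to $-y$ bounds $y_r-y_N$. So $Y\le CEz^\eta$, that is,
\[
Y/B\le C(1+Y/B)^{1-q\eta}\zeta^\eta .
\]
As $\zeta\le1$, this inequality bounds $Y/B$ by a constant. Inserting that constant on the right gives the claim.
\end{IEEEproof}

\begin{proposition}\label{decay}
Under the assumptions of Proposition \ref{disp}, $V(s+\ell)\le CB/\sqrt\ell$ for all $\ell>0$.
\end{proposition}
\begin{IEEEproof}
By Proposition \ref{disp}, $D$ is bounded. By Proposition \ref{moreau}, $V$ then decays exponentially. Thus $\xi(t)$ converges in $X$ to a point $\xi^*$ with $F(\xi^*)=0$ in $X$ and $\|\xi^*-\xi(s)\|\le CB$.

Let $T=\mathrm{id}+F/N$. This map commutes with translations along $\mathbf 1$, and its Jacobian matrix is stochastic at every point. Hence $T$ is nonexpansive on $X$. It fixes $\xi^*$, so it preserves the closed ball $K$ of radius $CB$ about $\xi^*$.

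The Euler scheme for \eqref{first}, started at $\xi(s)$ with step $\ell/m$, is the iteration of Proposition \ref{km} with $a=N\ell/m$. Since $F$ is Lipschitz, its $m$-th iterate tends to $\xi(s+\ell)$ as $m\to\infty$. We conclude that
\[
\frac{V(s+\ell)}N=\|\xi(s+\ell)-T\xi(s+\ell)\|\le\frac{2CB}{\sqrt{\pi N\ell}} .
\]
\end{IEEEproof}

\subsection{Flocking under rooted leadership}
\begin{theorem}\label{thmR}
Let \eqref{cs} be under rooted leadership, and suppose that $S(t)=O(t^\gamma)$ with $\gamma=q^{N-1}/3$. Then every solution with collinear initial velocities flocks. In particular, flocking is unconditional for $d=1$.
\end{theorem}
\begin{IEEEproof}
Put
\[
B(t)=\max\Big\{V(0)^{1/q},\ \max_{s\le t}D(s)\Big\},\qquad \zeta(t)=\frac{V(t)}{B(t)^q}\le1 .
\]
Propositions \ref{disp} and \ref{decay} apply on every interval without switches, because there the solution agrees with the one obtained by keeping the graph forever.

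For $t\ge1$, the interval $[0,t]$ contains such an interval of length at least $t/(S(t)+1)\ge ct^{1-\gamma}$. Since $V$ is nonincreasing and $B$ is nondecreasing, Proposition \ref{decay} gives
\begin{equation}\label{Vdecay}
V(t)\le CB(t)\,t^{-(1-\gamma)/2}.
\end{equation}
Consequently $\zeta=V^\alpha(V/B)^q\le Ct^{-q(1-\gamma)/2}$.

Let $s_0=0$, and let $s_1<s_2<\cdots$ be the switching times. By Proposition \ref{disp},
\[
B(t)\le B(s_j)\big(1+C\zeta(s_j)^\eta\big)
\]
from time $s_j$ until the next switch, or forever if there is none. When $s_j\ge1$ we have $j\le Cs_j^\gamma$. As $q\eta=3\gamma$, it follows that
\[
\zeta(s_j)^\eta\le Cj^{-3(1-\gamma)/2}.
\]
This is summable because $\gamma<1/3$. Hence $B$ is bounded, and \eqref{Vdecay} gives $V\to0$.
\end{IEEEproof}

\section{Non-flocking examples}
We now show that both theorems are nearly optimal. The examples live on the line, and therefore in every $\mathbb R^d$. We start the clock at a large time $t_0$ and shift it back to $0$ at the end. In this section, constants do not depend on $t_0$, and $o(1)$ denotes a quantity that tends to zero as $t_0\to\infty$, uniformly in time.

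We shall use one observation repeatedly. If $i$ follows only $j$, with weight $a(t)$, then for every constant $b$,
\begin{equation}\label{follow}
\frac d{dt}(b-v_i)_+\le a(t)\big[(b-v_j)_+-(b-v_i)_+\big]\quad\text{a.e.}
\end{equation}

\subsection{A common framework}
One agent, the runner, escapes from the leader. The leader reaches it only through a chain of long links, whose members are constantly replaced.

\emph{Phases.} Fix an integer $n\ge1$ and $\lambda\in(\alpha,1)$. Put $\tau_p=t_p^\lambda$ and $t_{p+1}=t_p+\tau_p$, and call $[t_p,t_{p+1}]$ a \emph{phase}. A \emph{cycle} consists of $n+1$ consecutive phases, and cycle $m\ge0$ begins at $T_m=t_{m(n+1)}$. When discussing one phase, we write $t=t_p$ and $\tau=\tau_p$. Comparison with an integral shows that
\begin{equation}\label{sum}
\sum_{p\ge0}\tau_p\,t_p^{-a}=o(1)\qquad\text{for each }a>1.
\end{equation}

\emph{Agents.} There are two or three \emph{leaders}, one \emph{runner} $R$, and two \emph{camps}. Each camp has two \emph{anchors} and $n+1$ \emph{workers}. Thus $N=2n+9$ or $N=2n+10$. The leaders are at rest at the origin. At every switch the lead passes to the next of them, and the other leaders follow it. They all remain at the origin, so this rotation does not affect the motion.

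\emph{Sites.} The \emph{lag} of agent $i$ is $x_R-x_i$. Put $\theta=1/(20(n+1))$. \emph{Site} $m$ is the lag $\theta T_m$ for the first camp, and the lag $3\theta T_m$ for the second. At time $t_0$, the runner is at $t_0$, all workers are at site $0$, and each camp has its anchors at sites $0$ and $1$. All these agents start with velocity $1$. Hence all velocities remain in $[0,1]$.

\emph{Journeys.} During cycle $m$, the workers of each camp travel from site $m$ to site $m+1$. They go one per phase, in the same order in every cycle. In the last phase of the cycle, the anchor of site $m$ also travels, to site $m+2$.

An anchor or worker that does not travel in a phase is a \emph{resident}. Each camp has $n$ resident workers in every phase. The \emph{home} of a resident worker is the anchor of its site, which is also a resident. The \emph{target} of a traveling anchor is its new site. The target of a traveling worker is the lag of its new home at the end of the phase.

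\emph{Arcs.} The following arcs are present in both examples.
\begin{enumerate}
\item A traveler follows the leader for a time $\vartheta$, and follows the runner for the rest of the phase. Nobody follows a traveler.
\item Each resident anchor follows the runner.
\item There is a chain $w_0\to w_1\to\dots\to w_k\to R$ with $k$ even. Here $w_0$ is the leader. The agent $w_i$ of \emph{level} $i\ge1$ is a resident worker, from the first camp if $i$ is odd and from the second if $i$ is even.
\end{enumerate}
Apart from the arcs among the leaders, the only other arcs go from homes to their resident workers. They are specified later.

Put $\delta=10^{-3}/(2n+4)$. We shall maintain the following condition.
\begin{quote}
$(*)$ The runner and the resident anchors have velocities in $[1-\delta,1]$. Each anchor arrives within $\delta\tau$ of its site. Each resident worker stays within $\delta\tau$ of its home.
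\end{quote}
If $(*)$ holds forever, then $V\ge1/2$ at all times.

\begin{lemma}\label{frame}
Let $t_0$ be large, and suppose that $(*)$ holds up to the start of a phase.
\begin{enumerate}
\item[(a)] Throughout the phase, all weights are at least $ct^{-\alpha}$. The leaders, the runner, the residents of the first camp and the residents of the second camp form four groups at mutual distances at least $ct$. In particular, the weights along the chain are at most $Ct^{-\alpha}$.
\item[(b)] While an agent follows only the runner, its lag varies by at most $Ct^\alpha$ during the phase.
\item[(c)] The lag gained by a traveler is a continuous function $\Lambda(\vartheta)$, and
\[
|\Lambda(\vartheta)-\vartheta|\le(1-\min v_R)\tau+Ct^\alpha ,
\]
where the minimum is taken over the phase. If $\vartheta\le\tau/2$, the final velocity of the traveler is at least $\min v_R-\exp(-ct^{\lambda-\alpha})$.
\item[(d)] Suppose that the runner and the residents satisfy $(*)$ throughout the phase. Then each traveler reaches its target exactly for some $\vartheta\in[\tau/40,\tau/3]$. These times can be chosen at least $\tau/40$ apart.
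\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) All positions lie in $[0,2t]$, which gives the lower bound on the weights. An anchor is resident for at most $2(n+1)$ consecutive phases. So, as long as $(*)$ holds, every resident is within $(2n+4)\delta\tau=\tau/1000$ of its site. Each agent moves by at most $\tau=o(t)$ in the phase. The two camps therefore have lags $(\theta+o(1))t$ and $(3\theta+o(1))t$. The leaders have lag at least $(1-\delta)t$.

(b) For such an agent, $v_i-\Psi(x_R-x_i)$ is constant. Thus $\Psi(x_R-x_i)$ varies by at most $1$, while $\Psi'\ge ct^{-\alpha}$ on $[-2t,2t]$.

(c) A traveler influences nobody, and its motion depends continuously on $\vartheta$. While it follows the leader, its velocity decays at rate at least $ct^{-\alpha}$, so it advances by at most $Ct^\alpha$. In the same time the runner advances by an amount between $\vartheta\min v_R$ and $\vartheta$. Part (b) covers the rest of the phase. The bound on the final velocity follows from \eqref{follow}.

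(d) Consecutive sites are $(1+o(1))\tau/20$ apart in the first camp, and three times as far apart in the second. The gain that a traveler needs is therefore within $3\tau/1000$ of $j\tau/20$. Here $j=1,3$ for the two workers and $j=2,6$ for the two anchors. Since $\lambda>\alpha$, part (c) gives $|\Lambda(\vartheta)-\vartheta|\le\tau/1000$. By the intermediate value theorem, the required gain is attained at some $\vartheta$ within $\tau/100$ of $j\tau/20$.
\end{IEEEproof}

\subsection{Alternating hierarchies}
In the first example the workers resist the leader by inertia. Each is replaced before a weak link has had time to slow it down.

\begin{theorem}\label{exH}
Let $N>12+1/\alpha$ and $\gamma>q+q/(N-12)$. There exist initial data on the line and a switching signal with the following properties. Every graph is a directed tree, and the leader changes at every switch. The dwell time after a switch at time $t$ is at least $c(1+t)^{1-\gamma}$, so that $S(t)=O(t^\gamma)$. Finally, $V(t)\ge1/2$ for all $t$.
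\end{theorem}
\begin{IEEEproof}
Choose $n$ with $N\in\{2n+9,2n+10\}$, and put $k=2n-2$. Then $k\ge N-12>1/\alpha$, so we can choose $\kappa$ and $\lambda$ with
\begin{equation}\label{kappa}
\max\{\alpha^2,1-\gamma\}<\kappa<\alpha-q/k,\qquad \alpha<\lambda<\kappa/\alpha .
\end{equation}

\emph{The signal.} Cut each phase into equal \emph{steps} of length $\ell\in[t^\kappa,2t^\kappa]$. In each step, $n-1$ resident workers of each camp serve in the chain. The remaining one \emph{rests}, which means that it follows only its home.

From one step to the next, each worker in the chain moves down two levels. The workers of levels $1$ and $2$ go to rest, and the rested workers take levels $k-1$ and $k$. At the start of a phase, the newly arrived worker takes the place of the departing one in this rotation. The times $\vartheta$ of Lemma \ref{frame}(d) are rounded to multiples of $\ell$.

Every agent other than the leader follows exactly one agent and is reached from the leader. So each graph is a directed tree. Switches occur only between steps, which gives the stated dwell time.

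\emph{One step.} By Lemma \ref{frame}(a), we can fix $C_1$ such that, with $\omega=C_1t^{\kappa-\alpha}$, every weight in the chain is at most $\omega/(2\ell)$. Note that $\omega=o(1)$. Suppose that at the start of a step, for some $b\le1$,
\begin{equation}\label{invH}
v_R\ge b,\qquad v_a\ge b\ \text{ for each resident anchor }a,\qquad v_{w_i}\ge b-\omega^{i+1}\quad(1\le i\le k).
\end{equation}
This holds at time $t_0$ with $b=1$.

Let $d_i$ be the maximum of $(b-v_{w_i})_+$ over the step. Then $d_0\le1$, and \eqref{follow} gives
\[
d_i\le\omega^{i+1}+\tfrac12\omega\,d_{i-1}.
\]
Hence $d_i\le\omega^i$ for all $i$. In the same way, $v_R\ge b-\frac12\omega^{k+1}$ throughout the step. The resident anchors follow only the runner, so they obey the same bound.

A resting worker stays within $2\tau$ of its home during the phase. The integral of its weight over the step is thus at least $c\ell\tau^{-\alpha}\ge ct^{\kappa-\alpha\lambda}$, and this is a positive power of $t$. By \eqref{follow}, the worker ends the step with velocity at least
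\[
b-\tfrac12\omega^{k+1}-\exp(-ct^{\kappa-\alpha\lambda})>b':=b-\omega^{k+1}.
\]
If the step is the last of its phase, Lemma \ref{frame}(c) shows that the travelers also end with velocities above $b'$.

The worker that moves from level $i$ to level $i-2$ has velocity at least $b-\omega^i$. Between phases, $\omega$ changes only by a factor $1+o(1)$. Therefore \eqref{invH} holds at the start of the next step, with $b'$ in place of $b$.

\emph{Closing the induction.} The sum of all the decrements of $b$ is at most
\[
C\sum_p\tau_p\,t_p^{-\kappa}\,t_p^{-(k+1)(\alpha-\kappa)}
=C\sum_p\tau_p\,t_p^{-\alpha-k(\alpha-\kappa)} .
\]
By \eqref{kappa} we have $\alpha+k(\alpha-\kappa)>1$, so this sum is $o(1)$ by \eqref{sum}. Thus the runner and all residents have velocities $1-o(1)$.

By Lemma \ref{frame}(c), rounding $\vartheta$ changes a point of arrival by $o(\tau)$. During its $n$ phases of residence, a worker moves by $o(\tau)$ relative to its home. These bounds do not depend on the phase. Hence, for large $t_0$, condition $(*)$ passes from each phase to the next.
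\end{IEEEproof}

\subsection{Rooted leadership}
In the second example each worker in the chain also follows its home. This short link absorbs the pull of the previous level by stretching, and it needs to be rebuilt only rarely.

\begin{theorem}\label{exR}
Let $N\ge12$, and suppose that $\gamma:=q^{N-10}<\alpha$. There exist initial data on the line and a switching signal with the following properties. Every graph is a rooted leadership in which each agent follows at most two others, and the leader changes at every switch. The dwell time after a switch at time $t$ is at least $c(1+t)^{1-\gamma}$, so that $S(t)=O(t^\gamma)$. Finally, $V(t)\ge1/2$ for all $t$.
\end{theorem}
\begin{IEEEproof}
Choose $n$ with $N\in\{2n+9,2n+10\}$, and put $k=2n\ge N-10$ and $\lambda=1-q^k$. Then $\lambda\ge1-\gamma$, and $\lambda>\alpha$ because $k\ge2$. For $q_1\in(q,1)$ define
\[
e_i=1-q^kq_1^{-i}\quad(0\le i\le k),\qquad e_{k+1}=0 .
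\]
Then $\lambda=e_0>e_1>\dots>e_k>0$. For $1\le i\le k$,
\begin{equation}\label{exps}
qe_i-(e_{i-1}-\alpha)=q^kq_1^{-i}(q_1-q)>0 .
\end{equation}
As $q_1\to q$ we have $e_k\to0$. Since $q^k<\alpha$, we can fix $q_1$ so that $e_k<\alpha-q^k$.

\emph{The signal.} In each phase, the resident workers of a camp occupy its $n$ levels in the order in which they will travel next, starting from the lowest level. Thus every worker moves down two levels per phase, and the newly arrived workers take levels $k-1$ and $k$. Each $w_i$ with $i\ge1$ follows $w_{i-1}$ and its own home.

The times $\vartheta$ are those of Lemma \ref{frame}(d). Switches occur only at these times and between phases, so the dwell times are at least $\tau/40$.

Let $z_i$ be the position of the home of $w_i$ minus the position of $w_i$. Suppose that at the start of a phase, for some $b$,
\begin{equation}\label{invR}
v_R\ge b,\qquad v_a\ge b\ \text{ for each anchor }a,\qquad |z_i|\le t^{e_{i+1}}\quad(1\le i\le k).
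\end{equation}
This holds at time $t_0$ with $b=1$.

\emph{The workers.} Let $\rho_i$ be the maximum of $|z_i|$ over the phase, and put $\rho_0=\tau=t^{e_0}$. We show by induction that
\begin{equation}\label{rho}
\rho_i\le t^{e_i}.
\end{equation}
The quantity
\[
v_{w_i}-\Psi(z_i)-\Psi(x_{w_{i-1}}-x_{w_i})
\]
is constant during the phase. The difference $x_{w_0}-x_{w_1}$ varies by at most $\rho_0$. For $i\ge2$, Lemma \ref{frame}(b) applied to the two homes shows that $x_{w_{i-1}}-x_{w_i}$ varies by at most $2\rho_{i-1}+2\rho_i+Ct^\alpha$. All these differences have modulus at least $ct$. Hence
\[
\Psi(\rho_i)\le\Psi(t^{e_{i+1}})+1+Ct^{-\alpha}\big(\rho_{i-1}+\rho_i+t^\alpha\big).
\]
Since $\rho_i\le2\tau$, we have $\Psi(\rho_i)\ge\psi(2\tau)\rho_i$. Also $t^{-\alpha}=o(\psi(2\tau))$. The term containing $\rho_i$ on the right can therefore be absorbed on the left, and we obtain
\[
\Psi(\rho_i)\le C\big(t^{qe_{i+1}}+t^{e_{i-1}-\alpha}+1\big).
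\]
By \eqref{exps}, the right side is $o(t^{qe_i})$. So it is smaller than $\Psi(t^{e_i})$, which proves \eqref{rho}.

The worker of level $i\ge3$ moves to level $i-2$, where its allowed distance is $t_{p+1}^{e_{i-1}}>t^{e_i}$. A newly arrived worker has $z_i=0$. Thus the last part of \eqref{invR} holds at the start of the next phase.

\emph{The runner.} Let $a$ be the home of $w_k$, and put
\[
r=x_R-x_a,\qquad G=\Psi(r+z_k)-\Psi(r),\qquad P=v_R+G .
\]
By Lemma \ref{frame}(a) and \eqref{rho}, $|G|\le\mu:=C_2t^{e_k-\alpha}$ throughout the phase. The runner follows only $w_k$, and $a$ follows only the runner. Therefore
\[
\dot v_R=-\frac d{dt}\Psi(r+z_k),\qquad \dot v_a=\frac d{dt}\Psi(r).
\]
It follows that $P+v_a$ is constant and that
\[
\frac d{dt}(P-v_a)=-2\psi(r)\,(P-v_a-G).
\]
So $|P-v_a|$ never exceeds the larger of $\mu$ and its initial value. Since
\[
\min\{P,v_a\}=\tfrac12\big(P+v_a-|P-v_a|\big),
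\]
this minimum decreases by at most $\mu/2$ during the phase. It starts at $b-\mu$ or above. Hence $v_R=P-G\ge b-\frac52\mu$ throughout the phase.

The resident anchors obey the same bound. By Lemma \ref{frame}(c), the travelers end the phase with velocities above $b-3\mu$. Thus \eqref{invR} holds at the start of the next phase, with $b-3\mu$ in place of $b$.

\emph{Closing the induction.} The sum of all the decrements of $b$ is
\[
3C_2\sum_p\tau_p\,t_p^{-(\lambda+\alpha-e_k)} .
\]
Our choice of $q_1$ gives $\lambda+\alpha-e_k>1$, so this sum is $o(1)$ by \eqref{sum}. Moreover, $\rho_i\le t^{e_1}=o(\tau)$ for $i\ge1$, and the travelers reach their targets exactly. Hence, for large $t_0$, condition $(*)$ passes from each phase to the next.
\end{IEEEproof}

\begin{remark}
In both examples the lead rotates among two or three identical agents, and the failure is caused by the rearrangement of the followers. If only the bound on $S(t)$ is required, every agent can be made to lead infinitely often. To see this, replace the signal on a very short final part of each phase by the $N$ star graphs in turn. The conditions needed at the start of the next phase were obtained with strict inequalities, so they survive if that part is short enough. The number of switches grows by at most a constant factor.
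\end{remark}

\section{Conclusion}
Theorems \ref{thmH}, \ref{thmR}, \ref{exH} and \ref{exR} give \eqref{main}. They show that, for a fixed $\beta<1/2$, the robustness of a large flock depends on how often its leadership changes and on whether its followers form feedback loops. Hierarchies of every size withstand $t^{1-2\beta}$ changes up to time $t$, and this exponent cannot be increased uniformly in $N$. Under general rooted leadership on the line, the critical exponent has order $(1-2\beta)^N$.

We have not determined the exact exponents for a given $N$, and we have not treated the discrete-time model. For rooted leadership with non-collinear velocities in dimension $d\ge2$, we have proved only the upper bound.

\begin{thebibliography}{99}
\bibitem{BB} J.-B. Baillon and R. E. Bruck, ``The rate of asymptotic regularity is $O(1/\sqrt n)$,'' in \emph{Theory and Applications of Nonlinear Operators of Accretive and Monotone Type}, Dekker, 1996.
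\bibitem{CCP} C. Cicolani, E. Continelli and C. Pignotti, ``Asymptotic consensus and flocking under decaying persistent excitation on rooted digraphs,'' arXiv:2608.27263.
\bibitem{CSV} R. Cominetti, J. A. Soto and J. Vaisman, ``On the rate of convergence of Krasnosel'ski\u{\i}-Mann iterations and their connection with sums of Bernoullis,'' \emph{Israel J. Math.}, vol. 199, 2014.
\bibitem{CD09} F. Cucker and J.-G. Dong, ``On the critical exponent for flocks under hierarchical leadership,'' \emph{Math. Models Methods Appl. Sci.}, vol. 19, pp. 1391--1404, 2009.
\bibitem{CD19} F. Cucker and J.-G. Dong, ``On flocks under switching directed interaction topologies,'' \emph{SIAM J. Appl. Math.}, vol. 79, pp. 95--110, 2019.
\bibitem{CS} F. Cucker and S. Smale, ``Emergent behavior in flocks,'' \emph{IEEE Trans. Automat. Control}, vol. 52, 2007.
\bibitem{DHJK} J.-G. Dong, S.-Y. Ha, J. Jung and D. Kim, ``On the stochastic flocking of the Cucker-Smale flock with randomly switching topologies,'' arXiv:1911.07390.
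\bibitem{DQ} J.-G. Dong and L. Qiu, ``Flocking of the Cucker-Smale model on general digraphs,'' \emph{IEEE Trans. Automat. Control}, vol. 62, 2017.
\bibitem{HKPZ} S.-Y. Ha, J. Kim, J. Park and X. Zhang, ``Complete cluster predictability of the Cucker-Smale flocking model on the real line,'' \emph{Arch. Ration. Mech. Anal.}, vol. 231, 2019.
\bibitem{HLZ} S.-Y. Ha, Z. Li and X. Zhang, ``On the critical exponent of the one-dimensional Cucker-Smale model on a general graph,'' \emph{Math. Models Methods Appl. Sci.}, vol. 30, 2020.
\bibitem{HL} S.-Y. Ha and J.-G. Liu, ``A simple proof of the Cucker-Smale flocking dynamics and mean-field limit,'' \emph{Commun. Math. Sci.}, vol. 7, 2009.
\bibitem{HM} J. P. Hespanha and A. S. Morse, ``Stability of switched systems with average dwell-time,'' in \emph{Proc. 38th IEEE Conf. Decision and Control}, 1999.
\bibitem{LH} Z. Li and S.-Y. Ha, ``Cucker-Smale flocking with alternating leaders,'' arXiv:1310.3875.
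\bibitem{LX} Z. Li and X. Xue, ``Cucker-Smale flocking under rooted leadership with fixed and switching topologies,'' \emph{SIAM J. Appl. Math.}, vol. 70, 2010.
\bibitem{Mo} L. Moreau, ``Stability of continuous-time distributed consensus algorithms,'' in \emph{Proc. 43rd IEEE Conf. Decision and Control}, 2004.
\bibitem{Shen} J. Shen, ``Cucker-Smale flocking under hierarchical leadership,'' \emph{SIAM J. Appl. Math.}, vol. 68, 2007.
\end{thebibliography}
\end{document}
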